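# A wide-neighborhood predictor-corrector method below the $\sqrt n$ iteration bound for semidefinite optimization with arbitrary constraints and a random objective

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider semidefinite optimization over $n\times n$ matrices with $m$ equality constraints, where $n^{1/3+\delta}\le m\le n^{2-\delta}$ for a fixed $\delta>0$. The constraints are arbitrary, provided that the feasible set is bounded and strictly feasible. Only the objective is random: it is Gaussian in the coordinates in which the analytic center is the identity. We present a wide-neighborhood predictor-corrector algorithm that starts at this center and, with high probability, reaches duality gap $\varepsilon$ in
$$\mathcal O\big(n^{1/10}m^{1/5}(\log n)^{6/5}\sqrt L+m^{1/4}L\big),\qquad L=\log(n/\varepsilon),$$
iterations. An iteration uses one Nesterov-Todd factorization and $\mathcal O(\log^2 n)$ solves and eigendecompositions. The bound is polynomially smaller than both $\sqrt nL$ and $\sqrt mL$. The classical Mizuno-Todd-Ye method obeys the same bound with an extra term $n^{1/4}\log n$. If $m\le n^{1-\delta}$, every method confined to a narrow neighborhood needs $\Omega(n^{1/4})$ steps. Hence, for $m\le n^{3/4-\delta}$ and inverse polynomial accuracy, the wide-neighborhood method is polynomially faster, whatever the constraints are.

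**Keywords** Semidefinite optimization · Wide neighborhood · Predictor-corrector methods · Average-case complexity · Random matrices

**Mathematics Subject Classification** 90C22, 90C51, 60B20

## 1 Introduction

Semidefinite optimization (SDO) minimizes a linear function over an affine section of the cone of positive semidefinite $n\times n$ matrices. Interior-point methods (IPMs) are the standard way to solve it accurately. Their classical iteration bound is $\mathcal O(\sqrt nL)$, where $L$ is the logarithm of the required reduction of the duality gap.

The Mizuno-Todd-Ye (MTY) predictor-corrector method [18] attains this bound in a narrow neighborhood of the central path; see [20, 22] for SDO. Ai and Zhang [1] attained it in a wide neighborhood. Their approach was carried over to SDO by Li and Terlaky [16], Feng and Fang [11], and Kheirfam and Osmanpour [15]. With a new barrier, Song and Zhang [24] recently obtained $\sqrt mL$ iterations up to logarithms, where $m$ is the number of constraints.

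These results leave two questions open. They show that a wide neighborhood is no worse than a narrow one, but not that it is better. They also do not explain why observed iteration counts grow much more slowly than $\sqrt n$. In [15, Table 1], Max-Cut and other structured families with $n/3\le m\le 2n$ are solved in six to nine iterations on average, at every size tested.

Mizuno, Todd and Ye [18] gave heuristic answers for linear optimization by treating the scaled constraint space as random at each iteration. The rigorous probabilistic analyses in [2, 9] control the factor $L$ and do not lower the factor $\sqrt n$, and that in [26] concerns bit complexity. Moreover, all these analyses randomize the constraints. In a family such as Max-Cut the constraints are fixed and only the objective varies.

In this paper, we address both questions for **arbitrary constraints and a random objective**. We assume that the primal feasible set is bounded and strictly feasible, that its analytic center is given, and that the objective is Gaussian in the local metric at that center. Put
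$$\mathcal K=n^{1/10}m^{1/5}(\log n)^{6/5}\sqrt L+m^{1/4}L,\qquad L=\log(n/\varepsilon).$$
For $n^{1/3+\delta}\le m\le n^{2-\delta}$, the following statements hold with high probability.

- A wide-neighborhood predictor-corrector algorithm, with $\mathcal O(\log^2n)$ solves per factorization, needs $\mathcal O(\mathcal K)$ iterations (Theorem 1).
- The classical MTY method needs $\mathcal O(\mathcal K+n^{1/4}\log n)$ iterations (Theorem 2).
- If $m\le n^{1-\delta}$, every polygonal path in a narrow neighborhood needs $\Omega(n^{1/4})$ segments (Theorem 3).

For the Max-Cut relaxation with centered Gaussian weights, the exponent of $n$ thus drops from $1/2$ to $3/10$ for both algorithms.

The proof splits the central path into two parts. On the first, the spectrum of the dual slack stays close to that of a shifted objective matrix, and the path is short in the spectral norm. On the second, the dual barrier changes very little.

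Several ingredients have precedents. Our corrector combines the smoothing equation of [7], the reuse of one factorization as in [12], and the modification of a function outside a trusted region as in [6]. Bounding the length of a central path by a barrier increment appears in [21]. Testing the Gaussian Max-Cut relaxation with a rescaled spectral projector is due to Montanari and Sen [19]. The exponent $2/5$ in (7) was predicted for that relaxation in physics [13], and the ranks of random optimal solutions are studied in [3, 23]. Lemma 5 is of a type known from the smoothed analysis of low-rank methods [5]. Our contribution is the estimate for the whole central path, valid for every constraint system, and the resulting iteration bounds.

Section 2 describes the problem and the random model. Section 3 states the algorithm, and Sect. 4 analyzes it. Section 5 treats narrow-neighborhood methods, and Sect. 6 concludes.

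## 2 The SDO problem, the central path and its neighborhoods

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms on the space $\mathcal S^n$ of symmetric matrices. Eigenvalues are listed in increasing order, and scalar functions act on matrices spectrally. A $\rho$-Lipschitz scalar function is also $\rho$-Lipschitz on $\mathcal S^n$ in the Frobenius norm [4, Lemma VII.5.5]. The symbols $\lesssim$, $\asymp$ and $\mathcal O$ hide absolute constants.

Consider the pair
$$\min\{\mathrm{Tr}(CX):\ \mathrm{Tr}(A_iX)=b_i,\ i=1,\dots,m,\ X\succeq0\},\tag{P}$$
$$\max\Big\{b^Ty:\ \sum_{i=1}^m y_iA_i+S=C,\ S\succeq0\Big\},\tag{D}$$
where the $A_i$ are linearly independent and span the subspace $\mathcal A$.

Suppose that the feasible set of (P) is bounded and contains a positive definite matrix. Its analytic center $X_a$, the maximizer of $\log\det X$, satisfies $X_a^{-1}\in\mathcal A$. After the change of variables $X\mapsto X_a^{-1/2}XX_a^{-1/2}$ we therefore have
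$$\mathrm{Tr}\,A_i=b_i\quad(i=1,\dots,m),\qquad I\in\mathcal A.\tag{1}$$
We assume (1) throughout. It holds without any change of variables for the Max-Cut constraints $X_{ii}=1$. It also holds for the Lovász theta constraints $\mathrm{Tr}\,X=n$, $X_{ij}=0$ on the edges of any graph.

**The random model.** The objective is called *Gaussian* if the entries $C_{ij}$, $i\le j$, are independent centered normal variables, with variance $1/n$ off the diagonal and $2/n$ on it. The constraints do not depend on $C$.

We suppress $y$, so that dual feasibility reads $S\in C+\mathcal A$, $S\succeq0$. Let $\mathcal F^0$ be the set of strictly feasible pairs, and put $\bar\mu=\mathrm{Tr}(XS)/n$. The narrow neighborhood and the Ai-Zhang wide neighborhood are
$$\mathcal N_F(\beta)=\{(X,S)\in\mathcal F^0:\ \|X^{1/2}SX^{1/2}-\bar\mu I\|_F\le\beta\bar\mu\},$$
$$\mathcal N(\tau,\beta)=\{(X,S)\in\mathcal F^0:\ \|(\tau\bar\mu I-X^{1/2}SX^{1/2})^+\|_F\le\tau\beta\bar\mu\}.$$

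The central point $(X_\mu,S_\mu)\in\mathcal F^0$ is defined by $X_\mu S_\mu=\mu I$. By (1), $\mathrm{Tr}\,X_\mu=n$. Consequently $S_\mu\succeq(\mu/n)I$, and
$$S_\mu\ \text{ minimizes }\ \mathrm{Tr}\,S/\mu-\log\det S\ \text{ over the positive definite }S\in C+\mathcal A.\tag{2}$$

A dot denotes differentiation with respect to $t=\log\mu$. The scaled dual tangent is
$$P=S_\mu^{-1/2}\dot S_\mu S_\mu^{-1/2}.$$
Let $\Pi$ be the orthogonal projector onto $S_\mu^{-1/2}\mathcal AS_\mu^{-1/2}$. Differentiating $\mu S_\mu^{-1}-I\perp\mathcal A$ gives $P=\Pi I$. Hence
$$\frac d{dt}\log\det S_\mu=\mathrm{Tr}\,P=\|P\|_F^2\le n,\qquad \frac d{dt}\mathrm{Tr}\,S_\mu=\mathrm{Tr}(X_\mu\dot S_\mu)=\mu\,\mathrm{Tr}\,P\ge0.\tag{3}$$

The *length* of an arc of the central path is $\int(1+\|P\|)\,dt$. We write $A\approx_\rho B$ if $e^{-\rho}B\preceq A\preceq e^\rho B$. For every $v\ne0$ we have $|\frac d{dt}\log v^TS_\mu v|\le\|P\|$. The endpoints of an arc of length $\ell$ therefore satisfy
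$$X_\mu\approx_\ell X_{\mu'},\qquad S_\mu\approx_\ell S_{\mu'}.\tag{4}$$

## 3 Search directions and algorithm

Given $(X,S)\in\mathcal F^0$ and $\mu>0$, let $W\succ0$ be the Nesterov-Todd (NT) matrix, defined by $WSW=X$. Scale primal and dual matrices by
$$\widetilde X=\mu^{-1/2}W^{-1/2}XW^{-1/2},\qquad \widetilde S=\mu^{-1/2}W^{1/2}SW^{1/2}.$$
The current point becomes $(V,V)$. With $\widetilde A_i=W^{1/2}A_iW^{1/2}$, the NT system with right-hand side $Z$ is
$$\mathrm{Tr}(\widetilde A_i\Delta\widetilde X)=0\ \ (i=1,\dots,m),\qquad \sum_{i=1}^m\Delta y_i\widetilde A_i+\Delta\widetilde S=0,\qquad \Delta\widetilde X+\Delta\widetilde S=Z.\tag{5}$$
Its two components are orthogonal, so $\mathcal RZ:=\Delta\widetilde X-\Delta\widetilde S$ defines a linear isometry for the Frobenius norm.

A feasible pair is central with parameter $e^{-\theta}\mu$ exactly when
$$\widetilde X+\widetilde S=\big((\widetilde X-\widetilde S)^2+4e^{-\theta}I\big)^{1/2}.$$
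We clip the function on the right. For $0<\theta\le0.1$, let
$$h_\theta(x)=\sqrt{\min\{x^2,1/4\}+4e^{-\theta}},\qquad Z_0=0,\qquad Z_{j+1}=h_\theta(\mathcal RZ_j)-2V.\tag{6}$$
The first right-hand side, $Z_1=2(e^{-\theta/2}I-V)$, gives the predictor, which is Darvay's direction [8]. The later ones give the correctors. All of them use the same system (5).

A *trial* of $\theta$ performs $J=\lceil\log_2(200\sqrt n)\rceil$ steps of (6). It is *accepted* if $\|\mathcal RZ_J\|\le0.4$. The iterate does not move during a trial.

---

**Algorithm 1:** *Predictor-corrector algorithm with clipped correctors*

**Input:** data satisfying (1), with $C\neq0$, and an accuracy $\varepsilon\in(0,1]$.

Set $\mu=\mu_0:=300\|C\|_F$, $X=I$, $S=C+\mu_0I$ and $N=\lceil4\sqrt n\rceil$.

**While** $\mathrm{Tr}(XS)>\varepsilon$:

1. Compute the NT scaling and factor (5).
2. Put $\theta_i=i/(10N)$. If $\theta_N$ is accepted, let $\theta=\theta_N$. Otherwise, find by bisection on $\{1,\dots,N\}$ an index $i$ such that $\theta_i$ is accepted and $\theta_{i+1}$ is not, and let $\theta=\theta_i$.
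3. Solve (5) for the matrix $Z_J$ of this trial. Move to $(V+\Delta\widetilde X,V+\Delta\widetilde S)$, undo the scaling, and replace $\mu$ by $e^{-\theta}\mu$.

---

An iteration needs one factorization, and $\mathcal O(\log^2n)$ solves and eigendecompositions.

## 4 Analysis of the algorithm

We first bound the number of iterations by the length of the central path. We then estimate that length for a Gaussian objective. Put $\mu_\varepsilon=\varepsilon/(2n)$.

### 4.1 Analysis of the predictor and corrector steps

**Lemma 1** *Suppose that $X\approx_{0.01}X_\mu$ and $S\approx_{0.01}S_\mu$.*

*(i) If the arc from $\mu$ to $e^{-\theta}\mu$ has length at most $0.15$, then $\theta$ is accepted.*

*(ii) If $\theta$ is accepted, the new point satisfies the same hypothesis with parameter $e^{-\theta}\mu$. The segment joining the two points lies in $\mathcal N(\tau,\beta)$ for all $0<\tau\le1/3$ and $\beta>0$.*

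*Proof* The eigenvalues of $V^2$ are those of $XS/\mu$, so $V\approx_{0.01}I$. The function $h_\theta$ is $\frac12$-Lipschitz and takes values in $[1.9,2.1]$. Thus (6) iterates a $\frac12$-contraction of $\mathcal S^n$. Its fixed point $Z^*$ has $\|Z^*\|_F\le\sqrt n$, and so $\|Z_J-Z^*\|_F\le0.005$.

(i) Let $(\widetilde X^*,\widetilde S^*)$ be the scaled central point with parameter $e^{-\theta}\mu$. By (4), both matrices are $\approx_{0.17}I$, so $\|\widetilde X^*-\widetilde S^*\|<0.35$. The clipping is inactive at this difference. Hence $Z^*=\widetilde X^*+\widetilde S^*-2V$, and $\|\mathcal RZ_J\|<0.355$.

(ii) Here $\|\mathcal RZ^*\|\le0.405$, so the clipping is inactive at $\mathcal RZ^*$. The pair obtained from $Z^*$ is $\frac12(h_\theta(\mathcal RZ^*)\pm\mathcal RZ^*)$. It is therefore the scaled central point, and its eigenvalues lie in $[0.748,1.223]$. The new scaled matrices differ from it by at most $0.005$ in norm, which proves the first claim.

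Along the segment, both scaled matrices have eigenvalues in $[0.74,1.23]$. Hence $\lambda_{\min}(XS)\ge(0.74/1.23)^2\bar\mu>\bar\mu/3$ there. $\square$

**Lemma 2** *Algorithm 1 is well defined. It performs at most $10\ell+1$ iterations, where $\ell$ is the length of the arc $\mu_\varepsilon\le\mu\le\mu_0$.*

*Proof* Let $X_{\mu_0}$ have eigenvalues $x_i$, and put $r=\|X_{\mu_0}-I\|_F$. The matrix $X_{\mu_0}-I$ is orthogonal to $X_{\mu_0}^{-1}-I-C/\mu_0\in\mathcal A$. This gives
$$\frac{r^2}{1+r}\le\sum_i\frac{(x_i-1)^2}{x_i}\le\frac r{300}.$$
So $r\le1/299$, and the hypothesis of Lemma 1 holds initially. It persists by Lemma 1(ii).

By (3), an arc of duration $1/(10N)$ in $t$ has length at most $0.05$. Thus $\theta_1$ is always accepted, and the bisection is valid. If $\theta_{i+1}$ is rejected, its arc is longer than $0.15$, so the arc of $\theta_i$ is longer than $0.1$. The arc of $\theta_N$ also has length at least $0.1$. Finally, $\mathrm{Tr}(XS)\le e^{0.02}n\mu$, so the algorithm stops once $\mu\le\mu_\varepsilon$. $\square$

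### 4.2 Properties of the random objective

From now on $C$ is Gaussian, $n^{1/3+\delta}\le m\le n^{2-\delta}$, and $n\ge n_0(\delta)$ is sufficiently large. Define
$$m'=m\log n,\qquad \eta=(m'/n^2)^{2/5},\qquad k=\lceil n\eta^{3/2}\rceil,\qquad \Psi=n\eta\log n,\qquad s=(\Psi/n)^{2/3}.\tag{7}$$
Then $m'=n^2\eta^{5/2}$, $k\ge n^{3\delta/5}$ and $\eta\le s\le1$.

Let $D=C-\lambda_{\min}(C)I$, with eigenvalues $0=d_1\le\dots\le d_n$. Since $I\in\mathcal A$, we have $C+\mathcal A=D+\mathcal A$. Let $Q_j$ project onto the first $j$ eigenvectors of $D$, and let $G_\kappa=(D+\kappa I)^{-1}$.

**Lemma 3** *With probability at least $1-n^{-11}$, we have $1\le\|C\|\le3$, $\|D\|\le5$, and $d_j\asymp(j/n)^{2/3}$ for $j\ge k$. On this event,*
$$\mathrm{Tr}\,G_\kappa\asymp n,\qquad \mathrm{Tr}\,G_\kappa^2\asymp n\kappa^{-1/2}\qquad(\eta\le\kappa\le1).\tag{8}$$

*Proof* Let $\zeta_j$ be the $j/n$-quantile of the semicircle law on $[-2,2]$, so that $\zeta_j+2\asymp(j/n)^{2/3}$. By eigenvalue rigidity [10, Theorem 2.2], with the stated probability $|\lambda_j(C)-\zeta_j|\le n^{\delta/5-2/3}$ for all $j$. This error is $o((k/n)^{2/3})$, which proves the first claims.

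For the upper bounds in (8), the first $k$ terms contribute at most $k/\kappa$ and $k/\kappa^2$, and the remaining terms are compared with integrals. For the lower bounds, use $d_n\le5$, and $d_j\lesssim\kappa$ for $j\le\lceil n\kappa^{3/2}\rceil$. $\square$

Define $f(x)=x/(1+x)$ for $x\ge-1/2$, and $f(x)=-1$ otherwise. This function is $4$-Lipschitz, and $|f|\le1$. For $H\succeq-I/2$ and $F=f(H)$, put $q(H)=\mathrm{Tr}\big(H^2(I+H)^{-1}\big)$. Then
$$F\preceq H,\qquad \mathrm{Tr}(H-F)=q(H),\qquad \|F\|_F^2\le2q(H),\qquad (I-F)H(I-F)+F^2=F.\tag{9}$$

**Lemma 4** *Condition on eigenvalues satisfying Lemma 3. With probability at least $1-n^{-11}$, the following bounds hold for all $H\in\mathcal A$ with $\|H\|_F\le n^2$, where $F=f(H)$. For every nonnegative combination $G$ of $Q_1,\dots,Q_n$, in particular for every $G_\kappa$,*
$$\Big|\mathrm{Tr}(GF)-\frac{\mathrm{Tr}\,G}n\,\mathrm{Tr}\,F\Big|\le\frac{\mathrm{Tr}\,G}{4n}\|F\|_F^2+\mathcal O\Big(\frac{m'\|G\|}n\Big).\tag{10}$$
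*Moreover,*
$$\|G_s^{1/2}FG_s^{1/2}\|_F^2\lesssim\|F\|_F^2+\frac{(\mathrm{Tr}\,F)^2}{n\sqrt s}+\frac{m'}{ns^2}.\tag{11}$$

*Proof* The eigenvector matrix $O$ of $C$ may be taken Haar distributed on $SO(n)$ and independent of the eigenvalues. First fix $H$.

We can realize $Q_j$ as the projector onto the range of a standard Gaussian $n\times j$ matrix $Y$. By rotation invariance, $\mathbb E[YY^T\mid Q_j]=nQ_j$. Jensen's inequality and the bound $-\log(1-x)\le x+x^2$ for $|x|\le1/2$ give
$$\mathbb E\,e^{\pm n\mathrm{Tr}(Q_jF)/8}\le\det(I\mp F/4)^{-j/2}\le\exp\Big(\frac j8\Big(\pm\mathrm{Tr}\,F+\frac14\|F\|_F^2\Big)\Big).$$
By Markov's inequality, (10) holds for $G=Q_j$ except with probability $2e^{-8m'}$.

For (11), write $G_s=O\Gamma O^T$ with $\Gamma$ diagonal, and put $g(O)=\|\Gamma^{1/2}O^TFO\Gamma^{1/2}\|_F$. Let $F_0$ be the traceless part of $F$. Conjugation acts irreducibly on the traceless symmetric matrices. Hence each entry of $O^TF_0O$ has second moment at most $\|F\|_F^2/(n(n+1)/2-1)$. By (8),
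$$\mathbb E\,g^2\lesssim\frac{(\mathrm{Tr}\,\Gamma)^2}{n^2}\|F\|_F^2+\frac{(\mathrm{Tr}\,F)^2}{n^2}\mathrm{Tr}\,\Gamma^2\lesssim\|F\|_F^2+\frac{(\mathrm{Tr}\,F)^2}{n\sqrt s}.$$
A function on $SO(n)$ that is $\rho$-Lipschitz in the Frobenius norm exceeds its mean by $u$ with probability at most $e^{-cnu^2/\rho^2}$, where $c>0$ is absolute [17, Theorem 5.17]. For $g$ we may take $\rho=2/s$. So (11) holds except with probability $e^{-8m'}$.

The ball of radius $n^2$ in $\mathcal A$ has an $n^{-3}$-net with at most $(3n^5)^m\le e^{6m'}$ points. Take a union bound over this net and over $j$. Moving $H$ to a nearest net point changes $F$ by at most $4n^{-3}$ in Frobenius norm, and the error terms absorb this change. Finally, (10) extends to $G=\sum c_jQ_j$ with $c_j\ge0$, because $\|G\|=\sum c_j$. $\square$

**Lemma 5** *With probability at least $1-n^{-11}$, every positive definite $S\in C+\mathcal A$ with $\|S-C\|_F\le n^2$ has fewer than $r=\lceil3\sqrt m\rceil$ eigenvalues below $n^{-6}$.*

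*Proof* Take an $n^{-6}$-net of the ball of radius $n^2$ in $\mathcal A$, with at most $n^{9m}$ points. If the claim fails, then for some net point $Y$ the matrix $S'=C+Y+n^{-6}I$ is positive definite and has $r$ eigenvalues at most $3n^{-6}$.

Let the columns of $R$ be corresponding orthonormal eigenvectors. Choose a set $\mathcal J$ of $r$ rows that maximizes $|\det R_{\mathcal J}|$. By Cramer's rule, the entries of $RR_{\mathcal J}^{-1}$ have modulus at most one, so $\|R_{\mathcal J}^{-1}\|^2\le n^2$. Since $(S')^{-1}\succeq n^6RR^T/3$, the Schur complement $\big(((S')^{-1})_{\mathcal{JJ}}\big)^{-1}$ has norm at most $3n^{-4}$.

Now fix $Y$ and $\mathcal J$, and condition on the entries of $C$ outside the block $\mathcal J\times\mathcal J$. The Schur complement is $C_{\mathcal{JJ}}$ plus a fixed matrix. Each of its $r(r+1)/2$ independent entries lies in $[-3n^{-4},3n^{-4}]$ with probability at most $n^{-3}$. The failure probability is therefore at most $n^{9m+r-3r(r+1)/2}\le n^{-4m}$. $\square$

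Let $\mathcal E$ be the event on which the conclusions of Lemmas 3–5 hold. It has probability at least $1-n^{-10}$. All remaining arguments are deterministic and take place on $\mathcal E$.

### 4.3 Analysis of the first part of the central path

Define $\kappa=\kappa(\mu)$ by $\mu\,\mathrm{Tr}\,G_\kappa=n$. This function is increasing, and $\kappa\le\mu\le\kappa+5$. The curve $D+\kappa I$ is the dual central path of the problem whose only constraint is $\mathrm{Tr}\,X=n$.

Let $\mu_1$ be the parameter at which $\kappa=\eta$. By (8), $\mu_1\asymp1$. We compare the two central paths for $\mu\ge\mu_1$. For $Z\succ0$, put $\Phi(Z)=\mathrm{Tr}\,Z-n-\log\det Z\ge0$.

**Lemma 6** *Let $\mu\ge\mu_1$ and $\xi_i=\log\big(\lambda_i(S_\mu)/(d_i+\kappa)\big)$. Then*
$$\sum_{i=1}^n\min\{\xi_i^2,|\xi_i|\}\lesssim B_\kappa:=\frac{m'}{\kappa\,\mathrm{Tr}\,G_\kappa}.$$

*Proof* Put $T=S_\mu/\mu$, $T_0=(D+\kappa I)/\mu$ and $G=T_0^{-1}$. Then $\mathrm{Tr}\,G=n$ and $m'\|G\|/n=B_\kappa$. Since $\mu\ge\max\{\mu_1,\kappa\}$, there is an absolute constant $\gamma\ge6$ with $\|T_0\|\le\gamma/2$.

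Let $H=(T-T_0)/\gamma\in\mathcal A$, so that $H\succ-I/2$. By (2),
$$\log\det T-\log\det T_0\ge\gamma\,\mathrm{Tr}\,H.\tag{12}$$
We have $x/2\le x-\log x$ for $x>0$, and $\log\det G\le0$. So (12) also gives $\mathrm{Tr}\,T\le2\,\mathrm{Tr}\,T_0\le\gamma n$. Thus $\|H\|_F\le n^2$, and Lemma 4 applies to $F=f(H)$.

Let $\Lambda=I-F=(I+H)^{-1}$ and $Z=G^{1/2}\Lambda T\Lambda G^{1/2}$. By (9),
$$\mathrm{Tr}\,Z=n-2\,\mathrm{Tr}\,F+\mathrm{Tr}(GFT_0F)+\gamma\,\mathrm{Tr}(G\Lambda H\Lambda)\le n-2\,\mathrm{Tr}\,F+\gamma\,\mathrm{Tr}(GF).$$
By (12) and $\log\det(I+H)\le\mathrm{Tr}\,H$, we have $\log\det Z\ge(\gamma-2)\mathrm{Tr}\,H$. Using (9) and (10), we obtain
$$\Phi(Z)\le\gamma\big(\mathrm{Tr}(GF)-\mathrm{Tr}\,F\big)-(\gamma-2)q(H)\le-\Big(\frac\gamma2-2\Big)q(H)+\mathcal O(B_\kappa).$$
Hence $\Phi(Z)+q(H)\lesssim B_\kappa$.

For positive definite $A$ and $B$, the Gelfand-Naimark theorem [4, Theorem III.4.5] states that $\log\lambda(AB)-\log\lambda(A)$ is majorized by $\log\lambda(B)$. The products $T_0Z$ and $T\Lambda^2$ have the same spectrum. So $\xi$ is the difference of two vectors, majorized by $\log\lambda(Z)$ and $\log\lambda(\Lambda^2)$ respectively.

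Apply the even convex function $\chi(x)=\sqrt{1+x^2}-1\asymp\min\{x^2,|x|\}$. It satisfies
$$\chi(x+y)\lesssim\chi(x)+\chi(y),\qquad \chi(\log z)\lesssim z-1-\log z,\qquad \chi(2\log(1+h))\lesssim \frac{h^2}{1+h}.$$
It follows that $\sum_i\chi(\xi_i)\lesssim\Phi(Z)+q(H)$. $\square$

The next lemma turns this closeness of spectra into a bound on tangents. Define
$$a=\dot\kappa/\kappa,\qquad U=\log(S_\mu/\kappa),\qquad w(u)=\min\{1,e^{-u}\},\qquad t_1=\log\mu_1,\qquad t_2=\log n.$$

**Lemma 7** *We have $a\ge1$, $\int_{t_1}^{t_2}a\,dt\lesssim\log n$, and*
$$\int_{t_1}^{t_2}\|P-a\,w(U)\|_F^2\,dt+\log\det S_{\mu_1}-\log\det(D+\eta I)\lesssim\Psi.\tag{13}$$

*Proof* Write $G=G_\kappa$. Differentiating $\mu\,\mathrm{Tr}\,G=n$ gives
$$\dot\kappa=\frac{\mathrm{Tr}\,G}{\mathrm{Tr}\,G^2},\qquad \ddot\kappa=\dot\kappa\Big(2\dot\kappa\,\frac{\mathrm{Tr}\,G^3}{\mathrm{Tr}\,G^2}-1\Big).$$
Since $\|G\|=1/\kappa$, we get $a\ge1$ and $|\dot a|\le3a^2$. Also, $\int a\,dt$ is the increment of $\log\kappa$, which is at most $\log(n/\eta)\lesssim\log n$.

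Let $\psi(u)=\int_u^\infty w$. Then
$$\frac d{dt}\mathrm{Tr}\,\psi(U)=-\mathrm{Tr}(w(U)P)+a\,\mathrm{Tr}\,w(U).$$
Together with (3), this yields
$$\|P-a\,w(U)\|_F^2=\frac d{dt}\Big[\log\det S_\mu+2a\,\mathrm{Tr}\,\psi(U)\Big]+\mathrm{Tr}\big(a^2w(U)^2-2a^2w(U)-2\dot a\,\psi(U)\big).\tag{14}$$
The right-hand side involves only eigenvalues.

The same identity holds for the central path $D+\kappa I$, with $U^0=\log(I+D/\kappa)$ in place of $U$. For that path the left-hand side vanishes, because its scaled tangent is $\dot\kappa G=a\,w(U^0)$. We subtract the two identities and estimate the differences.

Each $g\in\{\psi,w,w^2\}$ satisfies $|g'|\le2w$ almost everywhere, and $\log w$ is $1$-Lipschitz. Treat the indices with $|\xi_i|\le1$ by the Cauchy-Schwarz inequality, and the others by $w\le1$. Lemma 6 then gives
$$a\,|\mathrm{Tr}\,g(U)-\mathrm{Tr}\,g(U^0)|\lesssim a\|w(U^0)\|_F\sqrt{B_\kappa}+aB_\kappa=\sqrt{am'}+\frac{m'}{\kappa^2\,\mathrm{Tr}\,G^2}\lesssim n\eta.\tag{15}$$
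The last step uses $a\lesssim\eta^{-1/2}$ and $\kappa^2\mathrm{Tr}\,G^2\gtrsim n\eta^{3/2}$. These bounds follow from (8) when $\kappa\le1$, and from $\|D\|\le5$ when $\kappa\ge1$.

At $t=t_2$ we have $B_\kappa\lesssim m'/n$. The two log-determinants there differ by at most
$$\sum_i|\xi_i|\lesssim\sqrt{nB_\kappa}+B_\kappa\lesssim n\eta.$$
Integrate the difference of the two identities over $[t_1,t_2]$. By (15), the left-hand side of (13) is at most $\mathcal O\big(n\eta(1+\int a\,dt)\big)=\mathcal O(\Psi)$. $\square$

### 4.4 Analysis of the second part of the central path

**Lemma 8** *For every $\varepsilon\in(0,1]$,*
$$\log\det(D+\eta I)-\log\det S_{\mu_\varepsilon}\lesssim\Psi\log n+\sqrt m\,L.$$

*Proof* Write $S=S_{\mu_\varepsilon}=D+10H$. Then $H\in\mathcal A$ and $H\succ-I/2$. By (2) and (13),
$$\mathrm{Tr}(S_{\mu_1}-D-\eta I)\le\mu_1\big(\log\det S_{\mu_1}-\log\det(D+\eta I)\big)\lesssim\Psi.$$
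Since $\mu_\varepsilon<\mu_1$, the monotonicity in (3) gives $\mathrm{Tr}\,H\lesssim\Psi$. In particular $\mathrm{Tr}\,S\lesssim n$, so Lemmas 4 and 5 apply.

We first show that $F=f(H)$ is small. We have
$$(I-F)D(I-F)\preceq2D+2FDF\preceq2D+10F^2.$$
With (9), this gives
$$0\preceq(I-F)S(I-F)\preceq2D+10F.$$
Take the inner product with $G=(n/k)Q_k$, and use (9) and (10):
$$0\le2nd_k+10\,\mathrm{Tr}\,H-5q(H)+\mathcal O(m'/k).$$
Both $nd_k$ and $m'/k$ are $\mathcal O(n\eta)$. It follows that $q(H)$ and $|\mathrm{Tr}\,H|$ are $\mathcal O(\Psi)$. By (9),
$$\|F\|_F^2+|\mathrm{Tr}\,F|\lesssim\Psi.\tag{16}$$

Next, $H\succeq F$ implies
$$G_s^{1/2}SG_s^{1/2}\succeq I+E,\qquad E=G_s^{1/2}(10F-sI)G_s^{1/2}.$$
By (7), (8), (11) and (16),
$$\|E\|_F^2\lesssim\Psi+\frac{\Psi^2}{n\sqrt s}+\frac{m'}{ns^2}+ns^{3/2}\lesssim\Psi.$$
Similarly, (10) gives $\mathrm{Tr}\,E\ge-s\,\mathrm{Tr}\,G_s-\mathcal O(\Psi)$.

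Let $z_i$ and $e_i$ be the eigenvalues of $G_s^{1/2}SG_s^{1/2}$ and $E$. Then $z_i\ge1+e_i$ and $z_i\ge\lambda_i(S)/6$. If $e_i\ge-1/2$, then $\log z_i\ge e_i-e_i^2$. At most $4\|E\|_F^2$ indices have $e_i<-1/2$. By Lemma 5, all but $\mathcal O(\sqrt m)$ of these have $z_i\ge n^{-6}/6$, and the rest have $z_i\ge\mu_\varepsilon/(6n)$. Summing over $i$,
$$\log\det S\ge\log\det(D+sI)-s\,\mathrm{Tr}\,G_s-\mathcal O(\Psi\log n+\sqrt m\,L).$$
Finally, concavity gives $\log\det(D+\eta I)\le\log\det(D+sI)+(\eta-s)\mathrm{Tr}\,G_s$, and $\eta\,\mathrm{Tr}\,G_s\lesssim\Psi$. $\square$

**Proposition 1** *Let $P'=a\,w(U)$ for $t\ge t_1$ and $P'=0$ for $t<t_1$. Put $P''=P-P'$. On the arc $\mu_\varepsilon\le\mu\le n$,*
$$\int\|P'\|\,dt\lesssim\log n,\qquad \int\|P''\|_F\,dt\lesssim\mathcal K.$$
*In particular, this arc has length $\mathcal O(\mathcal K)$.*

*Proof* The first bound follows from $\|P'\|\le a$. By (3), the part $t<t_1$ contributes $\log\det S_{\mu_1}-\log\det S_{\mu_\varepsilon}$ to $\int\|P''\|_F^2\,dt$. Adding (13) and Lemma 8 therefore gives
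$$\int\|P''\|_F^2\,dt\lesssim\Psi\log n+\sqrt m\,L.$$
The interval of integration has length $\mathcal O(L)$, and $\Psi\log n=n^{1/5}m^{2/5}(\log n)^{12/5}$. The Cauchy-Schwarz inequality completes the proof. $\square$

We can now state the main result.

**Theorem 1** *Fix $\delta>0$. Let $n\ge n_0(\delta)$ and $n^{1/3+\delta}\le m\le n^{2-\delta}$. Take any constraints satisfying (1), and let $C$ be Gaussian. With probability at least $1-n^{-10}$, for all $\varepsilon\in(0,1]$ simultaneously, Algorithm 1 finds $(X,S)\in\mathcal F^0$ with $\mathrm{Tr}(XS)\le\varepsilon$ in*
$$\mathcal O\big(n^{1/10}m^{1/5}(\log n)^{6/5}\sqrt L+m^{1/4}L\big)$$
*iterations, where $L=\log(n/\varepsilon)$. Its whole trajectory lies in $\mathcal N(\tau,\beta)$ for all $0<\tau\le1/3$ and $\beta>0$.*

*Proof* On $\mathcal E$ we have $\mu_0\le900\sqrt n\le n$. Apply Lemmas 1 and 2 and Proposition 1. $\square$

For an arbitrary objective, Lemma 2 and (3) show that Algorithm 1 keeps the usual bound $\mathcal O(\sqrt n\log(2+n\mu_0/\varepsilon))$.

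## 5 Comparison with narrow-neighborhood methods

We first record that points of $\mathcal N_F(\beta)$, $\beta<1$, are close to the central path. Take such a point, and rescale so that the central point with parameter $\bar\mu$ becomes $(I,I)$. Then $\mathrm{Tr}(XS)=n$ and $X-I\perp S-I$, so $\mathrm{Tr}\,X+\mathrm{Tr}\,S=2n$. Therefore
$$\Phi(X)+\Phi(S)=\Phi(X^{1/2}SX^{1/2})\le\frac{\beta^2}{2(1-\beta)}.\tag{17}$$

Consider the MTY method with NT directions and $\beta=1/30$. From a point of $\mathcal N_F(\beta)$, its predictor takes the longest step within $\mathcal N_F(2\beta)$ along the feasible direction with $\Delta X+W\Delta SW=-X$. We use two standard facts [20]:

- A predictor step $\alpha<1$ multiplies $\bar\mu$ by $1-\alpha$. It stays in $\mathcal N_F(2\beta)$ if $\alpha^2\|W^{-1/2}\Delta X\Delta SW^{1/2}\|_F\le(1-\alpha)\beta\bar\mu$.
- One full centering step returns to $\mathcal N_F(\beta)$ and preserves $\bar\mu$.

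The starting point of Algorithm 1 lies in $\mathcal N_F(1/30)$.

**Theorem 2** *Under the assumptions of Theorem 1, and on the same event, the MTY method started at $(I,C+\mu_0I)$ reaches $\mathrm{Tr}(XS)\le\varepsilon$ in $\mathcal O(\mathcal K+n^{1/4}\log n)$ iterations.*

*Proof* We use a curvature integral, as in [14, 25]. Let $\omega=(1+\|P^2-P\|_F)^{1/2}$, so that $\|P\|\le2\omega$.

We first bound the step from below. Rescale as in (17). We have $\Phi(Z)\ge r^2/(2+2r)$ for $r=\|Z-I\|_F$. Hence $\|X-I\|_F$ and $\|S-I\|_F$ are at most $1/29$. From $WSW=X$ we get $\|W\|^2\le15/14$ and $\|W-I\|_F\le\|W^2-I\|_F\le1/14$. Thus
$$\Delta X+\Delta S=-I+E,\qquad \|E\|_F\le(1+\|\Delta S\|)/5.$$
Projecting gives $\Delta S=-P+\Pi E$ and $\Delta X=P-I+E-\Pi E$. It follows that $\|E\|_F\le(1+\|P\|)/4$, and hence $\|\Delta X\Delta S\|_F\lesssim\omega^2$. So the predictor step satisfies $\alpha\gtrsim1/\omega$.

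We next bound $\dot\omega$. Fix $t$ and apply a congruence that makes $S_\mu=I$ at this time; this does not change the eigenvalues of $P$. Differentiating the primal constraints on $\mu S_\mu^{-1}$ twice gives $\ddot S_\mu=\Pi(2P^2-P)$. Therefore
$$\dot P=\ddot S_\mu-P^2=(2\Pi-\mathrm{Id})(P^2-P).$$
Hence $\|\dot P\|_F\le\omega^2$ and $|\dot\omega|\lesssim\omega^2$ almost everywhere. So $1/\omega$ is Lipschitz with an absolute constant, and each iteration covers at least a constant amount of $\int\omega\,dt$.

Finally, $\omega\le1+\|P\|_F^{1/2}+\|P\|_4$, where $\|\cdot\|_4$ is the Schatten 4-norm. We have $\|P\|_4\le n^{1/4}\|P'\|+\|P''\|_F$. The term $\|P\|_F^{1/2}$ is at most $n^{1/4}$ for $t\ge t_1$, and at most $1+\|P''\|_F$ for $t<t_1$. Proposition 1 now gives $\int\omega\,dt\lesssim\mathcal K+n^{1/4}\log n$. $\square$

**Theorem 3** *Assume in addition that $m\le n^{1-\delta}$, and fix $\beta\in(0,1)$. On the same event, every polygonal path in $\mathcal N_F(\beta)$ from $(I,C+\mu_0I)$ to a point with $\mathrm{Tr}(XS)\le n$ has at least $c_\beta n^{1/4}$ segments, where $c_\beta>0$ depends only on $\beta$.*

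*Proof* Constants in this proof may depend on $\beta$. Let $\mu^*\in[1,6]$ be the parameter at which $\kappa=1$. Stop the path when it first reaches $\bar\mu=\mu^*$.

For $\kappa\ge1$ we have $B_\kappa\le6m'/n\le1$. By Lemma 6 and (17), every point of the stopped path satisfies
$$\lambda_i(X)\asymp1\quad\text{for all } i,\qquad \log\det X=\log\det(\bar\mu G_{\kappa(\bar\mu)})+\mathcal O(\sqrt n).$$
Since $d_j\asymp(j/n)^{2/3}$ for $j\ge k$, a constant fraction of the eigenvalues of $\mu^*G_1$ are bounded away from one. Thus $-\log\det(\mu^*G_1)=\Phi(\mu^*G_1)\gtrsim n$. So $\log\det X$ falls by $\Omega(n)$ along the path. It suffices to show that one segment changes it by $\mathcal O(n^{3/4})$.

Parametrize a segment by $\alpha\in[0,1]$, oriented so that $\bar\mu(\alpha)=(1-\alpha\theta)\bar\mu(0)$ with $\theta\ge0$. Let $u_i$ be the eigenvalues of
$$Y=X(0)^{-1/2}\big(X(1)-X(0)\big)X(0)^{-1/2}.$$
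Then $1+u_i\asymp1$. Along the segment,
$$\|S(\alpha)-\bar\mu(\alpha)X(\alpha)^{-1}\|_F\lesssim\bar\mu(0).$$
Since $S(\alpha)$ is affine, its second difference at $0,\frac12,1$ vanishes. Hence the second differences of the functions $g_i(\alpha)=(1-\alpha\theta)/(1+\alpha u_i)$ form a vector of Euclidean norm $\mathcal O(1)$.

For $u_i>0$ we have $g_i''=2u_i(u_i+\theta)/(1+\alpha u_i)^3\gtrsim u_i^2$. Therefore $\sum_{u_i>0}u_i^4\lesssim1$, and Hölder's inequality gives $\sum_{u_i>0}u_i\lesssim n^{3/4}$.

Because $\mathrm{Tr}\,X$ is constant, $\mathrm{Tr}(X(0)Y)=0$. The eigenvalues of $X(0)$ are $\asymp1$, so the negative $u_i$ obey the same bound in absolute value. We conclude that $|\sum_i\log(1+u_i)|\lesssim\sum_i|u_i|\lesssim n^{3/4}$. $\square$

Suppose that $n^{1/3+\delta}\le m\le n^{3/4-\delta}$ and $L=\mathcal O(\log n)$. By Theorems 2 and 3, the MTY method takes $n^{1/4}$ iterations up to a factor $\mathcal O(\log n)$. Algorithm 1 takes at most $n^{1/4-\delta/5}$ up to logarithms, even if every solve is counted as an iteration.

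## 6 Concluding remarks

We have shown that, for $n^{1/3+\delta}\le m\le n^{2-\delta}$, a Gaussian objective alone brings predictor-corrector methods below the $\sqrt n$ bound. No nondegeneracy or condition number of the constraints enters the estimates, once the analytic center is given. For $m\le n^{3/4-\delta}$ and inverse polynomial accuracy, the wide-neighborhood algorithm is polynomially faster than every method confined to a narrow neighborhood.

We do not claim that the factor $n^{1/10}m^{1/5}$ is optimal, and it does not fully account for the nearly constant iteration counts in [15]. The proof uses the rotation invariance of $C$, so it does not cover unweighted random graphs. It also remains open whether the separation between wide and narrow neighborhoods extends to $m\asymp n$.
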